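\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tight round-complexity bounds for Jacobi-type span methods on multi-block nonconvex programs with a smooth last block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the number of communication rounds needed for a linearly constrained nonconvex program depends on its number $p$ of blocks. The first $p-1$ block functions are arbitrary proper lower semicontinuous functions whose proximal subproblems are solved globally. The last block has an $L$-Lipschitz gradient and satisfies the usual range condition, and the constraint matrices are normalized. For every fixed $q\in[2,\infty)$, a randomized non-Euclidean Jacobi-type method finds a feasible point whose stationarity residual has block $\ell_q$ norm at most $\rho$ in $\cO(p^{1/q}(L\Delta\rho^{-2}+\log p))$ expected rounds, where $\Delta$ is the initial optimality gap. The leading term is optimal among span methods, even if the first $p-1$ functions vanish. For the Euclidean norm, this replaces the factor $p$ of the proximal gradient method by $\sqrt p$, without any weak convexity. For the maximum norm, $\cO((1+L\Delta\rho^{-2})\log^{3/2}p)$ expected rounds suffice. A round may contain many local solves, and for fixed $q$ each block performs $\cO(p(L\Delta\rho^{-2}+\log p))$ of them in expectation. For $q=2$ the output also nearly minimizes, globally, a proximal regularization whose weight is independent of $p$. For this second guarantee and large $p$, we show that span methods need order $pL\Delta\rho^{-2}$ consecutive solves.
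\end{abstract}

\section{Introduction}

Our subject is the parallel solution of
\begin{equation}\label{prob}
f^*:=\inf\Big\{f(x):=\sum_{i=1}^p f_i(x_i)\ :\ \sum_{i=1}^pA_ix_i=b\Big\},
\end{equation}
where $p\ge2$, $A_i\in\R^{d\times n_i}$, and $f_1,\dots,f_{p-1}$ are proper and lower semicontinuous. The function $f_p$ has an $L$-Lipschitz gradient, and the range of $A_p$ contains $b$ and the ranges of the other $A_i$. This class includes sharing problems with integer decisions and regression with cardinality or rank penalties.

Melo and Monteiro \cite{MM} proved that a Jacobi-type non-Euclidean alternating direction method of multipliers (ADMM) brings every block residual of \eqref{prob} below $\rho$ in $\cO(\rho^{-2})$ iterations. Jacobi updates are attractive when $p$ is large, so the dependence of this bound on $p$ matters. Suppose that $A_p=-I$ and $\max_{i<p}\|A_i\|=1$. The parameter conditions of \cite{MM} then force, in its notation, $\beta\gtrsim pL$ and $\alpha\gtrsim p^2$. Hence the proximal weights satisfy $m_i\gtrsim p^3L$, and the iteration bound is at least proportional to them. One can instead eliminate $x_p$ and apply the proximal gradient method \cite{ABS}. This takes $\cO(pL\Delta\rho^{-2})$ iterations for the Euclidean norm of the residual, where $\Delta$ is the initial optimality gap. We know of no better bound in that norm for general lower semicontinuous blocks.

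We find the exact dependence on $p$ of the number of rounds of communication among the blocks. Assume that $f^*$ is finite, that the blocks are scaled so that $\|A_p^\dagger A_i\|\le1$, and that block subproblems are solved globally, as in \cite{MM}. Measure the residual in the $\ell_q$ norm across blocks, with $q\in[2,\infty)$ fixed. Theorem~\ref{thm:main} shows that an accelerated Jacobi-type method needs
\begin{equation}\label{eq:intro}
\cO\big(p^{1/q}(L\Delta\rho^{-2}+\log p)\big)\ \text{ rounds}\quad\text{and}\quad
\cO\big(p(L\Delta\rho^{-2}+\log p)\big)\ \text{ solves per block}
\end{equation}
in expectation. Theorem~\ref{thm:rounds} shows that, for $p\ge3$, every span method needs order $p^{1/q}L\Delta\rho^{-2}$ rounds, even if $f_1=\dots=f_{p-1}=0$. Thus arbitrary nonconvex blocks cost no more rounds than convex ones. For the maximum norm used in \cite{MM}, the method needs $\cO((1+L\Delta\rho^{-2})\log^{3/2}p)$ expected rounds.

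Stationarity says little about discrete blocks, since the subdifferential at an isolated point of the domain is the whole space. For $q=2$ our output $x$ also satisfies
\[
f(x)\le f(x')+10L\|x'-x\|^2+\rho^2/L\qquad\text{for every feasible }x'.
\]
Theorem~\ref{thm:depth} shows that, for large $p$, a span method needs order $pL\Delta\rho^{-2}$ consecutive solves to guarantee this. So for $q=2$ and the two guarantees together, both leading terms in \eqref{eq:intro} are optimal among span methods.

The method replaces the step of each block by a probability distribution over steps. The proximal subproblem then becomes convex and can be accelerated. When the blocks sample their steps independently, the variances add, so a proximal weight of order $L$, rather than $pL$, pays for the sampling. The same proximal term absorbs the error of computing the distributions from finitely many solves. For this reason the domains need not be bounded.

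For convex blocks, Jacobi-type ADMM is analyzed in \cite{DLPY} and accelerated parallel block methods in \cite{FR}. Our inner iteration uses Nesterov's estimate functions \cite{Nes}. Saving expensive operations by means of an inner loop is the sliding idea of Lan and Zhou \cite{LZ}, and our local loop is a variant of the greedy approximation of Jones and Barron \cite{Jones,Barron}. The last stage of the method adapts the recursive regularization of Allen-Zhu \cite{AZ}.

In the nonconvex setting, Lan and Yang \cite{LY} accelerate \eqref{prob} when the blocks are differentiable and weakly convex on convex sets and $A_p$ is invertible. Their bounds grow with the weak convexity modulus, which may be infinite here. Jacobi schemes that dispense with the last block condition are given in \cite{SKSPA} and \cite{MMS}. The latter takes $\cO(p^2\rho^{-2}\eta^{-1})$ iterations for weakly convex blocks with compact convex domains, where $\eta$ is the feasibility tolerance. The work closest to our relaxation is that of Bonnans, Liu, Oudjane, Pfeiffer and Wan \cite{BLOPW}; see also \cite{AE,DA}. They randomize the blocks of a bounded problem with convex coupling, run the Frank--Wolfe method, and sample, which solves the problem up to a relaxation gap. Lemma~\ref{lem:round} is their variance estimate. Convexifying a function after adding a quadratic gives its proximal hull \cite[Example 1.44]{RW}, and an exact relaxation of this kind is known for $\ell_0$ least squares \cite{SBA}. Our lower bounds build on the chain constructions of \cite{AS,CDHS,SH,LLX} and on the simplex example for the Frank--Wolfe method \cite{Jaggi}.

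Subsection~\ref{sec:not} fixes notation. Section~\ref{sec:method} lists the assumptions, states the method in Subsection~\ref{sec:alg}, and analyzes it in Subsection~\ref{sec:ana}. Section~\ref{sec:lower} proves the lower bounds. Two elementary lemmas are proved in the appendix.

\subsection{Notation and basic results}\label{sec:not}

The Euclidean and spectral norms are written $\|\cdot\|$, and $A^\dagger$ is the pseudoinverse of $A$. For a block vector $u=(u_1,\dots,u_p)$ let $\|u\|_q:=(\sum_i\|u_i\|^q)^{1/q}$. Throughout, $q\in[2,\infty)$ and $s:=q/(q-1)\in(1,2]$, so that
\[
\|u\|_q\le\|u\|,\qquad \|u\|_1\le p^{1/q}\|u\|_s,\qquad s-1\ge1/q .
\]
From here on, $\cO(\cdot)$ hides only absolute constants.

We write $\partial$ for the limiting subdifferential and use the following facts \cite[Exercise 8.8 and Theorem 10.1]{RW}. Let $h$ be proper and lower semicontinuous, and let $w$ be continuously differentiable. Then $\partial w(u)=\{\nabla w(u)\}$, and every minimizer $u$ of $h+w$ satisfies $0\in\partial h(u)+\nabla w(u)$.

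\section{An accelerated Jacobi-type method and its convergence rate}\label{sec:method}

We use two notions of approximate solution.

\begin{definition}\label{def:crit}
A pair $(x,\lambda)$ is $(\rho,q)$-critical if there are $r_i\in\partial f_i(x_i)-A_i^*\lambda$, $i=1,\dots,p$, with
\[
\|(r_1,\dots,r_p)\|_q\le\rho,\qquad \Big\|\sum_{i=1}^pA_ix_i-b\Big\|\le\rho/L .
\]
A feasible point $x$ is $(\rho,\gamma)$-prox-optimal if $f(x)\le f(x')+\gamma L\|x'-x\|^2+\rho^2/L$ for every feasible $x'$.
\end{definition}

The standing assumptions are these:
\begin{itemize}
\item[\bf(A0)] $f_1,\dots,f_{p-1}$ are proper and lower semicontinuous;
\item[\bf(A1)] ${\rm Im}(A_p)$ contains $b$ and ${\rm Im}(A_i)$ for all $i<p$;
\item[\bf(A2)] $f_p:\R^{n_p}\to\R$ has an $L$-Lipschitz gradient, where $L>0$;
\item[\bf(A3)] the starting point $x^0$ is feasible and $f(x^0)-f^*\le\Delta<\infty$;
\item[\bf(A4)] $\|A_p^\dagger A_i\|\le1$ for all $i<p$.
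\end{itemize}
Conditions (A0)--(A2) are taken from \cite{MM}. By (A1), any points $x_i^0\in\dom f_i$, $i<p$, extend to a feasible point. Hence (A3) only asks that $f^*$ be finite, which follows from the boundedness assumption of \cite{MM}. Condition (A4) is a choice of units. If $a:=\max_{i<p}\|A_p^\dagger A_i\|>1$, use the variables $ax_i$, $i<p$, and the tolerance $\rho/a$. This multiplies $L\Delta\rho^{-2}$ by $a^2$ in the bounds for criticality.

Processor $i<p$ holds $(f_i,A_i)$, and a coordinator holds $(f_p,A_p,b)$. In a \emph{round}, the processors compute simultaneously and send vectors of $\R^d$ and scalars to the coordinator, which computes and replies in the same way. Our method exchanges $\cO(1)$ vectors and scalars per processor and round. A \emph{solve} is the computation of a global minimizer of $f_i$ plus a smooth strongly convex function, together with its $f_i$-value. Any global minimizer may be returned.

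Dividing $f$, $\Delta$, $\rho$ and $\lambda$ by $L$ preserves Definition~\ref{def:crit} and the ratio $L\Delta/\rho^2$. \emph{Until Theorem~\ref{thm:main} we therefore take $L=1$.}

To eliminate the constraint, put
\[
B_i:=-A_p^\dagger A_i,\quad h_i:=f_i\quad(i<p),\qquad B_p:=I-A_p^\dagger A_p,\quad h_p:=0,
\]
and, with $Bu:=\sum_iB_iu_i$ and $h(u):=\sum_ih_i(u_i)$,
\[
g(v):=f_p(A_p^\dagger b+v),\qquad F(u):=h(u)+g(Bu),\qquad x(u):=(u_1,\dots,u_{p-1},A_p^\dagger b+Bu).
\]
The coordinator handles the block $u_p$. Since $\|B_i\|\le1$ for all $i$, we have $\|B\|^2\le p$. Fix any $\kappa$ such that
\begin{equation}\label{eq:kappa}
1\le\kappa\le p^{1/q},\qquad\|Bu\|\le\kappa\|u\|_s\quad\forall u .
\end{equation}
The choice $\kappa=p^{1/q}$ is always valid.

\begin{lemma}\label{lem:red}
The following statements hold:
\begin{itemize}
\item[(a)] $x(u)$ is feasible and $f(x(u))=F(u)$; moreover, $x(u)=u$ if $u$ is feasible;
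\item[(b)] if $v_i\in\partial h_i(u_i)+B_i^*\xi$ for all $i$ and $\|v\|_q+\|\nabla g(Bu)-\xi\|\le\rho$, then $(x(u),(A_p^\dagger)^*\xi)$ is $(\rho,q)$-critical;
\item[(c)] for every $u$ and every feasible $x'$, there is $u'$ with $x(u')=x'$ such that $\|u'-u\|$ and $\|B(u'-u)\|$ are at most $\|x'-x(u)\|$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:red}.
\end{proof}

\subsection{The accelerated non-Euclidean Jacobi method}\label{sec:alg}

For $\tau>0$ define the block separable distance generating functions
\[
\omega_\tau(u):=\tau^2\Big[\sum_{i=1}^p\big(p^{-2/s}+\|u_i\|^2/\tau^2\big)^{s/2}-1\Big],\qquad R_\tau(u):=\|u\|^2+\omega_\tau(u).
\]
For $q=2$ we have $\omega_\tau(u)=\|u\|^2$.

\begin{lemma}\label{lem:omega}
Let $\sigma:=2p^{1-2/q}$. Then:
\begin{itemize}
\item[(a)] $\omega_\tau$ is convex, $\omega_\tau\ge\omega_\tau(0)=0$, and $\nabla\omega_\tau$ is $\sigma$-Lipschitz in the Euclidean norm;
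\item[(b)] $\omega_\tau(tu)\le t^s\omega_\tau(u)$ for $t\in[0,1]$;
\item[(c)] if $\omega_\tau(u/2)\le\tau^2$ and $\omega_\tau(u'/2)\le\tau^2$, then
\[
\omega_\tau(u)+\omega_\tau(u')-2\omega_\tau\Big(\frac{u+u'}2\Big)\ge\frac{\|u-u'\|_s^2}{16q};
\]
\item[(d)] if $R_\tau(u)\le\tau^2$, then $\|\nabla R_\tau(u)\|_q\le5\tau$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:omega}.
\end{proof}

A \emph{model} is a function $P(u)=H(u)+G(Bu)$ that is bounded below, where $H(u)=\sum_iH_i(u_i)$ with each $H_i$ proper and lower semicontinuous, and $G$ is a quadratic with Hessian $I$.

Fix a model and a center $y\in\dom P$. A \emph{mixture} is a tuple $\mu=(\mu_1,\dots,\mu_p)$, where $\mu_i$ is a finitely supported probability measure on $\dom H_i-y_i$. We write $U\sim\mu$ if the $U_i$ are independent with laws $\mu_i$. The mixture concentrated at $u$ is $\delta_u$. Define
\begin{gather*}
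m(\mu):=\E U,\qquad S(\mu):=\E\|U\|^2,\qquad \hat H(\mu):=\E H(y+U)-H(y),\\
Q(z):=G(B(y+z))-G(By),\qquad W(\mu):=\hat H(\mu)+Q(m(\mu)).
\end{gather*}
Convex combinations of mixtures are taken block by block. Then $m$, $S$ and $\hat H$ are affine in $\mu$, and hence
\[
C(\mu):=\hat H(\mu)+S(\mu)+\omega_\tau(m(\mu))
\]
is convex, whatever the functions $H_i$ are. The parameters are
\begin{equation}\label{eq:par}
N:=\lceil4\kappa\sqrt q\,\rceil,\qquad\theta:=1/N,\qquad n:=\lceil8\sigma N\rceil .
\end{equation}

The first procedure approximately minimizes a functional of the form
\begin{equation}\label{eq:form}
\Psi(\mu)=\E_{U\sim\mu}\psi(U)+\omega_\tau(m(\mu)),\qquad\psi\text{ block separable}.
\end{equation}
It decouples across the blocks and needs no communication.

\medskip\hrule\smallskip
\noindent{\bf Procedure Local$(\Psi)$}
\smallskip\hrule\smallskip
\noindent Set $\mu^0=\delta_0$. For $t=1,\dots,n$, set $\alpha_t=2/(t+1)$ and $c^t=(1-\alpha_t)m(\mu^{t-1})$, and compute
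\begin{equation}\label{eq:sub}
u^t\in\argmin_u\Big\{\psi(u)+\inner{\nabla\omega_\tau(c^t)}{u}+\frac{\sigma\alpha_t}2\|u\|^2\Big\},\qquad\mu^t=(1-\alpha_t)\mu^{t-1}+\alpha_t\delta_{u^t}.
\end{equation}
Return $\mu^n$.
\smallskip\hrule\medskip

The second procedure either makes a random descent step or certifies the center.

\medskip\hrule\smallskip
\noindent{\bf Procedure Step$(P,y,\tau)$}
\smallskip\hrule
\begin{itemize}
\item[(0)] Set $\nu_0=\bar\mu_0=\delta_0$, $\Psi_0(\mu)=\omega_\tau(m(\mu))$ and $k=1$.
\item[(1)] Let $\ell_k$ be the linearization of $Q$ at $z_k=(1-\theta)m(\bar\mu_{k-1})+\theta m(\nu_{k-1})$. Set
\[
\Psi_k(\mu)=(1-\theta)\Psi_{k-1}(\mu)+\theta\big[C(\mu)+\ell_k(m(\mu))\big],\qquad\nu=\text{Local}(\Psi_k).
\]
\item[(2)] If $\omega_\tau(m(\nu)/2)\le\tau^2$, set $\nu_k=\nu$. Otherwise \emph{truncate}: find $t\in(0,1/2)$ with $\omega_\tau(t\,m(\nu))=\tau^2$ and set $\nu_k=t\nu+(1-t)\delta_0$.
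\item[(3)] Set $\bar\mu_k=(1-\theta)\bar\mu_{k-1}+\theta\nu_k$. If $k<N$ and there was no truncation, increase $k$ by one and go to (1).
\item[(4)] If $W(\bar\mu_k)+S(\bar\mu_k)/2>-\tau^2/(2q)$, \emph{certify} $y$. Otherwise draw $U\sim\bar\mu_k$, and replace $y$ by $y+U$ if $P(y+U)<P(y)$.
\end{itemize}
\hrule\medskip

The method calls Step first to descend and then to refine the point it has found.

\medskip\hrule\smallskip
\noindent{\bf Accelerated Jacobi Method (AJM)}
\smallskip\hrule
\begin{itemize}
\item[(0)] Set $y=x^0$, $J=\lceil\log_4p\rceil$, and $\tau_j=2^{-j}\rho/36$ for $j=0,\dots,J$.
\item[(1)] Set $G(v)=g(By)+\inner{\nabla g(By)}{v-By}+\frac12\|v-By\|^2$ and $P_0=h+G\circ B$, and call Step$(P_0,y,\tau_0)$. Repeat this step until $y$ is certified. Then set $y^0=y$, and keep $G$ and $P_0$ fixed from now on.
\item[(2)] For $j=1,\dots,J$: set $P_j=P_{j-1}+3R_{\tau_{j-1}}(\cdot-y^{j-1})$, call Step$(P_j,y,\tau_j)$ until $y$ is certified, and set $y^j=y$.
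\item[(3)] Compute
\[
\bar u\in\argmin_u\Big\{h(u)+3\sum_{j=0}^JR_{\tau_j}(u-y^j)+\inner{\nabla G(By^J)}{Bu}+p\|u-y^J\|^2\Big\}.
\]
Output $\bar x=x(\bar u)$ and $\bar\lambda=(A_p^\dagger)^*\nabla G(B\bar u)$.
\end{itemize}
\hrule\medskip

We make three remarks on AJM. First, it is well defined. Each $P_j$ is a model because $P_j\ge F\ge f^*$. For $k\ge1$, the functional $\Psi_k$ has the form \eqref{eq:form}, where $\psi(u)$ is a positive multiple of $H(y+u)+\|u\|^2$ plus an affine function. Varying one block at a time in a model shows that $H_i+\frac12\|\cdot\|^2$ has an affine minorant. Hence all subproblems are coercive and have minimizers.

Second, each subproblem splits into one solve per block. For $q=2$, each solve is an ordinary proximal step of $f_i$. An iteration of Step takes one round: processor $i$ sends $A_im(\nu)_i$ and $\|m(\nu)_i\|$, and the coordinator returns $(A_p^\dagger)^*\nabla G(B(y+z_{k+1}))$ or the truncation factor. So a call of Step costs $N+\cO(1)$ rounds and at most $Nn$ solves per block.

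Third, mixtures need not be stored. A processor keeps its parts of $m$, $S$ and $\hat H$, and a single sample. When two mixtures are combined, it chooses between their samples with the mixing probabilities.

\subsection{Convergence rate analysis of AJM}\label{sec:ana}

The first lemma shows that the cost of sampling does not grow with $p$.

\begin{lemma}\label{lem:round}
If $U\sim\mu$, then $\E P(y+U)\le P(y)+W(\mu)+S(\mu)/2$.
\end{lemma}
\begin{proof}
Since $G$ has Hessian $I$, we have $\E P(y+U)=P(y)+W(\mu)+\frac12\E\|B(U-\E U)\|^2$. By independence, the last expectation equals $\sum_i\E\|B_i(U_i-\E U_i)\|^2$, which is at most $S(\mu)$.
\end{proof}

The next lemma bounds the error of Local by the second moment of the comparison mixture. No diameter appears.

\begin{lemma}\label{lem:local}
Let $\nu={\rm Local}(\Psi)$. Then, for every mixture $\mu$,
\begin{equation}\label{eq:loc1}
\Psi(\nu)\le\Psi(\mu)+\frac\theta4S(\mu).
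\end{equation}
Moreover, if a mixture $\nu$ satisfies \eqref{eq:loc1} for all $\mu$, then
\begin{equation}\label{eq:loc2}
\Psi(\nu)+\frac{\|m(\nu)-m(\mu)\|_s^2}{16q}\le\Psi(\mu)+\frac\theta4\big(S(\nu)+S(\mu)\big)
\end{equation}
whenever $\omega_\tau(m(\nu)/2)\le\tau^2$ and $\omega_\tau(m(\mu)/2)\le\tau^2$.
\end{lemma}
\begin{proof}
We have $m(\mu^t)=c^t+\alpha_tu^t$. By Lemma~\ref{lem:omega}(a),
\[
\Psi(\mu^t)\le(1-\alpha_t)\E_{\mu^{t-1}}\psi+\omega_\tau(c^t)+\alpha_t\Big[\psi(u^t)+\inner{\nabla\omega_\tau(c^t)}{u^t}+\frac{\sigma\alpha_t}2\|u^t\|^2\Big].
\]
By \eqref{eq:sub}, the bracket does not decrease if we replace $u^t$ by $U\sim\mu$ and take the expectation. Convexity gives
\[
\omega_\tau(c^t)+\alpha_t\inner{\nabla\omega_\tau(c^t)}{m(\mu)}\le\omega_\tau(c^t+\alpha_tm(\mu))\le(1-\alpha_t)\omega_\tau(m(\mu^{t-1}))+\alpha_t\omega_\tau(m(\mu)).
\]
Hence $e_t:=\Psi(\mu^t)-\Psi(\mu)$ satisfies $e_t\le(1-\alpha_t)e_{t-1}+\sigma\alpha_t^2S(\mu)/2$, and so
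\[
t(t+1)e_t\le t(t-1)e_{t-1}+2\sigma S(\mu).
\]
Summing gives $e_n\le2\sigma S(\mu)/(n+1)$, and \eqref{eq:loc1} follows from \eqref{eq:par}. To get \eqref{eq:loc2}, apply \eqref{eq:loc1} with $(\nu+\mu)/2$ in place of $\mu$, multiply by two, and use Lemma~\ref{lem:omega}(c).
\end{proof}

The local errors enter the accelerated iteration with the same weights as the second moment of $\bar\mu_k$. The term $S$ in $C$ therefore absorbs them.

\begin{lemma}\label{lem:acc}
At every iteration $k$ of Step, $W(\bar\mu_k)+S(\bar\mu_k)/2\le\Psi_k(\nu_k)$.
\end{lemma}
\begin{proof}
Let $\Phi(\mu):=C(\mu)+Q(m(\mu))$, $m_k:=m(\nu_k)$, $S_k:=S(\nu_k)$ and $D_k:=\Phi(\bar\mu_k)-\Psi_k(\nu_k)$. Then $D_0=S_0=0$. Since $m(\bar\mu_k)-z_k=\theta(m_k-m_{k-1})$, we have
\[
Q(m(\bar\mu_k))=\ell_k(m(\bar\mu_k))+\frac{\theta^2}2\|B(m_k-m_{k-1})\|^2 .
\]
By \eqref{eq:par}, $\theta^2\kappa^2/2\le1/(32q)\le(1-\theta)/(16q)$. Using \eqref{eq:kappa}, the convexity of $C$ and $\ell_k\le Q$, we obtain
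\[
\Phi(\bar\mu_k)\le(1-\theta)\Big[\Phi(\bar\mu_{k-1})+\frac{\|m_k-m_{k-1}\|_s^2}{16q}\Big]+\theta\big[C(\nu_k)+\ell_k(m_k)\big].
\]
The last term equals $\Psi_k(\nu_k)-(1-\theta)\Psi_{k-1}(\nu_k)$.

The mixture $\nu_{k-1}$ satisfies \eqref{eq:loc1} for $\Psi_{k-1}$. Indeed, for $k\ge2$ it was not truncated, and $\nu_0$ minimizes $\Psi_0$. Also $\omega_\tau(m_j/2)\le\tau^2$ for all $j\le k$, whether or not $\nu_k$ was truncated. So \eqref{eq:loc2} applies to $\Psi_{k-1}$ with $\nu=\nu_{k-1}$ and $\mu=\nu_k$, and gives
\[
D_k\le(1-\theta)\Big[D_{k-1}+\frac\theta4(S_{k-1}+S_k)\Big].
\]
Therefore
\[
D_k\le\frac\theta2\sum_{j=1}^k(1-\theta)^{k-j}S_j=\frac12S(\bar\mu_k).
\]
The lemma follows because $\Phi\ge W+S$.
\end{proof}

We can now describe the two outcomes of Step.

\begin{proposition}\label{prop:step}
Consider a call of ${\rm Step}(P,y,\tau)$.
\begin{itemize}
\item[(a)] If it does not certify $y$, the new center $y^+$ satisfies $P(y^+)\le P(y)$ and $\E P(y^+)\le P(y)-\tau^2/(2q)$.
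\item[(b)] If it certifies $y$, then
\begin{equation}\label{eq:cert}
W(\mu)+2S(\mu)+2\omega_\tau(m(\mu))\ge-\tau^2/q\qquad\text{for every mixture }\mu .
\end{equation}
In particular, $P(u)+2R_\tau(u-y)\ge P(y)-\tau^2/q$ for every $u$.
\end{itemize}
\end{proposition}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:round}. For (b), let $\pi_k:=(1-\theta)^k$ and let $\Phi$ be as in the previous proof. Since $\ell_j\le Q$ for all $j$, induction gives
\begin{equation}\label{eq:lowermodel}
\Psi_k(\mu)\le(1-\pi_k)\Phi(\mu)+\pi_k\omega_\tau(m(\mu)).
\end{equation}
In particular $\Psi_k(\delta_0)\le0$.

Suppose that the last iteration truncated $\nu$ with factor $t$. Write $\Psi_k(\mu)=\Psi_k(\delta_0)+\Lambda(\mu)+\omega_\tau(m(\mu))$, where $\Lambda$ is affine and $\Lambda(\delta_0)=0$. Taking $\mu=\delta_0$ in \eqref{eq:loc1} and using Lemma~\ref{lem:omega}(b), we get $\Lambda(\nu)\le-\omega_\tau(m(\nu))\le-t^{-s}\tau^2$. Hence
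\[
\Psi_k(\nu_k)\le t\Lambda(\nu)+\tau^2\le-(2^{s-1}-1)\tau^2\le-(s-1)\tau^2\ln2\le-\frac{\tau^2}{2q}.
\]
By Lemma~\ref{lem:acc}, $y$ is then not certified.

So a certifying call ends with $k=N$ and without truncation. As $\pi_N\le1/2$, Lemma~\ref{lem:acc}, \eqref{eq:loc1} and \eqref{eq:lowermodel} give
\[
-\frac{\tau^2}{2q}<\Psi_N(\nu_N)\le\Psi_N(\mu)+\frac\theta4S(\mu)\le(1-\pi_N)\big[W(\mu)+2S(\mu)+2\omega_\tau(m(\mu))\big].
\]
This proves \eqref{eq:cert}. The last claim is the case $\mu=\delta_{u-y}$ when $u\in\dom P$, and is trivial otherwise.
\end{proof}

Define also $P_{J+1}:=P_J+3R_{\tau_J}(\cdot-y^J)$. Since $P_{j+1}(y^j)=P_j(y^j)$, part (b) yields
\begin{equation}\label{eq:growth}
P_{j+1}(u)\ge P_{j+1}(y^j)+R_{\tau_j}(u-y^j)-\tau_j^2/q\qquad\forall u,\quad j=0,\dots,J .
\end{equation}

\begin{proposition}\label{prop:count}
The expected number of calls of Step is at most $1+2q\Delta/\tau_0^2$ in step (1) of AJM, and at most $9J$ in step (2).
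\end{proposition}
\begin{proof}
In step (1) we have $F\le P_0$, with equality at the current center. By Proposition~\ref{prop:step}(a), a call that does not certify never increases $F(y)$, and lowers it by at least $\tau_0^2/(2q)$ in conditional expectation. The total decrease is at most $\Delta$. So the number $M$ of such calls satisfies
\[
\frac{\tau_0^2}{2q}\,\E M=\frac{\tau_0^2}{2q}\sum_{l\ge1}\Pr(M\ge l)\le\Delta .
\]
In step (2), stage $j$ starts at $y^{j-1}$, and $P_j(y^{j-1})-\inf P_j\le4\tau_j^2/q$ by \eqref{eq:growth}. The same argument bounds the expected number of its calls by $8+1$.
\end{proof}

It remains to examine the output.

\begin{proposition}\label{prop:out}
The point $\bar x$ is feasible, $f(\bar x)\le f(x^0)$, and $(\bar x,\bar\lambda)$ is $(\rho,q)$-critical. If $q=2$, then $\bar x$ is $(\rho,10)$-prox-optimal.
\end{proposition}
\begin{proof}
Comparing $\bar u$ with $y^J$ in step (3) and using $\|B\|^2\le p$, we get
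\begin{equation}\label{eq:last}
P_{J+1}(\bar u)+\frac p2\|\bar u-y^J\|^2\le P_{J+1}(y^J).
\end{equation}
Since $\tau_J^2/q\le\tau_0^2/(2p)$, relation \eqref{eq:growth} gives $p\|\bar u-y^J\|\le\tau_0$. The numbers $P_{j+1}(y^j)=P_j(y^j)$ are nonincreasing in $j$, because $P_j(y^j)\le P_j(y^{j-1})$. So \eqref{eq:last} also gives
\begin{equation}\label{eq:mono}
P_{j+1}(\bar u)\le P_{J+1}(\bar u)\le P_{j+1}(y^j),\qquad j=0,\dots,J .
\end{equation}
In particular $F(\bar u)\le P_0(y^0)=F(y^0)\le F(x^0)$. With Lemma~\ref{lem:red}(a), this proves the first two claims.

By \eqref{eq:growth} and \eqref{eq:mono}, $R_{\tau_j}(\bar u-y^j)\le\tau_j^2/q$ for all $j$. Let $\xi:=\nabla G(B\bar u)=\nabla G(By^J)+B(\bar u-y^J)$. The optimality conditions of step (3) show that
\[
v:=-3\sum_{j=0}^J\nabla R_{\tau_j}(\bar u-y^j)-(2pI-B^*B)(\bar u-y^J)
\]
satisfies $v_i\in\partial h_i(\bar u_i)+B_i^*\xi$ for all $i$. By Lemma~\ref{lem:omega}(d),
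\[
\|v\|_q\le15\sum_j\tau_j+2\tau_0\le32\tau_0 .
\]

Next let $z:=\bar u-y^0$. Apply \eqref{eq:cert} for $(P_0,y^0,\tau_0)$ to $\mu=(\delta_0+\delta_z)/2$. For this mixture,
\[
W(\mu)=\tfrac12\big(P_0(\bar u)-P_0(y^0)\big)-\tfrac18\|Bz\|^2,\qquad 2S(\mu)+2\omega_{\tau_0}(m(\mu))\le R_{\tau_0}(z).
\]
By \eqref{eq:mono} with $j=0$, we have $P_0(\bar u)-P_0(y^0)\le-3R_{\tau_0}(z)$. Hence $\|Bz\|^2\le8\tau_0^2/q\le4\tau_0^2$. The maps $\nabla g$ and $\nabla G$ are $1$-Lipschitz and agree at $By^0$, so $\|\nabla g(B\bar u)-\xi\|\le4\tau_0$. As $36\tau_0=\rho$, Lemma~\ref{lem:red}(b) proves criticality.

Finally let $q=2$, so that $R_\tau=2\|\cdot\|^2$ and $\|z\|^2\le\tau_0^2/4$. Every $u'$ satisfies $P_0(u')\le F(u')+\|B(u'-y^0)\|^2$. Proposition~\ref{prop:step}(b) then gives
\begin{align*}
F(\bar u)\le P_0(y^0)&\le F(u')+\|B(u'-y^0)\|^2+4\|u'-y^0\|^2+\tau_0^2/2\\
&\le F(u')+2\|B(u'-\bar u)\|^2+8\|u'-\bar u\|^2+11\tau_0^2 .
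\end{align*}
Lemma~\ref{lem:red}(c) completes the proof.
\end{proof}

We state the main result for general $L$, with AJM applied to $f/L$ and $\rho/L$ and its multiplier scaled back.

\begin{theorem}\label{thm:main}
Assume (A0)--(A4). Let $q\in[2,\infty)$ and $\rho>0$, let $\kappa\le p^{1/q}$ be as in \eqref{eq:kappa}, and set $K:=qL\Delta/\rho^2+\log p$. Then:
\begin{itemize}
\item[(a)] AJM stops almost surely. Its output is feasible and $(\rho,q)$-critical, and $f(\bar x)\le f(x^0)$. If $q=2$, then $\bar x$ is also $(\rho,10)$-prox-optimal.
\item[(b)] In expectation, AJM uses $\cO(\sqrt q\,\kappa K)$ rounds, $\cO(qpK)$ solves per block, and $\cO(1+qL\Delta/\rho^2)$ evaluations of $\nabla f_p$.
\item[(c)] With $q=\max\{2,\ln p\}$, it attains $\max_i\|r_i\|\le\rho$ in $\cO\big((1+L\Delta/\rho^2)\log^{3/2}p\big)$ expected rounds.
\end{itemize}
\end{theorem}
\begin{proof}
Propositions~\ref{prop:count} and~\ref{prop:out} give (a), and show that Step is called $\cO(K)$ times in expectation. A call costs $\cO(N)=\cO(\sqrt q\,\kappa)$ rounds and $Nn=\cO(q\kappa^2p^{1-2/q})=\cO(qp)$ solves per block. The gradient of $f_p$ is evaluated once per call in step (1) and nowhere else. This proves (b). For (c), note that $p^{1/q}\le e$ and $\max_i\|r_i\|\le\|r\|_q$.
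\end{proof}

We record two consequences for $q=2$. First, consider minimizing $\sum_if_i(x_i)+\frac12\|Ax-c\|^2$ over $p-1$ scalar variables, where $A$ has unit columns. The penalties $f_i$ may be any proper lower semicontinuous functions that are bounded below, such as $\ell_0$ penalties. Here $G=g$ and $\kappa=\|A\|$ is admissible, and the vector $v$ above is a subgradient of the objective. So a subgradient of norm at most $\rho$ is found with $\cO(\|A\|(\Delta\rho^{-2}+\log p))$ expected products with $A$ and $A^*$. The proximal gradient bound is $\cO(\|A\|^2\Delta\rho^{-2})$.

Second, suppose there is no smooth block: all $f_i$ are proper, lower semicontinuous and bounded below, $\|A_i\|\le1$, and a feasible $x^0$ with $f(x^0)-\sum_i\inf f_i\le\Delta$ is known. Add a slack block with matrix $I$ and cost $(\Delta/\eta^2)\|\cdot\|^2$. Since the objective does not increase, the slack of the output has norm at most $\eta$. So AJM attains residual $\rho$ and infeasibility $\eta$ in $\cO(\sqrt p\,(\Delta^2\rho^{-2}\eta^{-2}+\log p))$ expected rounds.

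\section{Lower complexity bounds}\label{sec:lower}

As in \cite{AS,SH,LLX}, the lower bounds concern methods that build their vectors from the data and from earlier answers.

\begin{definition}\label{def:span}
A span method starts from $x^0$ and $b$. Each party forms new vectors from those it holds by linear combinations, with arbitrary and possibly random coefficients, and by the following operations.
\begin{itemize}
\item[(i)] Processor $i<p$ may multiply by $A_i$ or $A_i^*$. It may also make a solve, which returns a global minimizer of
\[
f_i(x)+\inner vx+\frac\beta2\|A_ix\|^2+\sum_{l=1}^k\varphi_l(\|x-z_l\|).
\]
Here $v,z_1,\dots,z_k$ are vectors it holds, $\beta\ge0$, $k\ge1$, and the $\varphi_l$ are strictly increasing. The method does not control which minimizer is returned.
\item[(ii)] The coordinator may multiply by $A_p$, $A_p^\dagger$ or their adjoints, and evaluate $\nabla f_p$. For a vector $v$ it holds, it may also minimize $f_p(x)+\inner vx+\frac\beta2\|A_px\|^2+\frac t2\|x\|^2$, provided that $\beta A_p^*A_p+tI\succ LI$.
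\end{itemize}
A round may contain any finite number of operations and messages. Each output block $x_i$ is a vector held by its owner. The depth of a vector is the largest number of solves of type (i) along a chain of operations that produces it.
\end{definition}

AJM and the proximal gradient method are span methods. So is the Euclidean version of the ADMM of \cite{MM} when $A_p=-I$, with or without momentum.

Both hard instances have $A_p=-I$, $b=0$ and $x^0=0$, and their dimensions grow with $p$ and $L\Delta/\rho^2$. We use two observations. First, a subspace that is invariant under $\nabla f_p$ is preserved by all operations in (ii). Indeed, the minimizer there is the fixed point of the contraction $x\mapsto-(v+\nabla f_p(x))/(\beta+t)$.

Second, it suffices to construct, for each integer $T\ge1$, an instance with a fixed Lipschitz constant $L_0$, a fixed tolerance $\rho_0$, and initial gap at most $2T$. Let $\zeta:=L_0\rho/(L\rho_0)$ and replace each $f_i$ by $(L\zeta^2/L_0)f_i(\cdot/\zeta)$. This turns $(L_0,\rho_0)$ into $(L,\rho)$ in both parts of Definition~\ref{def:crit}, and preserves the class of span methods. The new gap is at most $\Delta$ if
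\begin{equation}\label{eq:T}
T=\Big\lfloor\frac{\rho_0^2}{2L_0}\cdot\frac{L\Delta}{\rho^2}\Big\rfloor .
\end{equation}
If this number is zero, the bounds below are trivial.

\subsection{The number of rounds}

The following lemma supplies a chain with no nearly stationary point before its end. Let $\phi(t):=-2\int_0^t\min\{|a|,1-a\}\,da$. Then $\phi'$ is $2$-Lipschitz, $\phi'(0)=0$, and $\phi\ge\phi(1)=-1/2$.

\begin{lemma}\label{lem:chain}
Let $w_{-1}=1$, $w_0,\dots,w_{T-1}\in\R$ and $w_T=w_{T+1}=0$. Define $E_j:=2w_j-w_{j-1}-w_{j+1}+\phi'(w_j)$. Then $|E_j|\ge1/3$ for some $j\in\{0,\dots,T\}$.
\end{lemma}
\begin{proof}
Suppose that $|E_j|<1/3$ for all $j$. If the smallest $w_j$ is negative, then $E_j\le\phi'(w_j)=-2|w_j|$ at that index. Hence all $w_j>-1/6$. Now let $j\ge0$ be the first index with $w_j<1/2$. Then $\phi'(w_j)=-2|w_j|$ and $w_{j-1}\ge1/2$. So $E_j<-1/2+1/6$, a contradiction.
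\end{proof}

\begin{theorem}\label{thm:rounds}
Let $p\ge3$, $q\in[2,\infty)$ and $L,\Delta,\rho>0$. There is an instance satisfying (A0)--(A4), with $f_1=\dots=f_{p-1}=0$, on which no run of a span method outputs a $(\rho,q)$-critical pair in fewer than
\[
\frac{p^{1/q}}4\Big\lfloor\frac{L\Delta}{3456\,\rho^2}\Big\rfloor
\]
rounds.
\end{theorem}
\begin{proof}
\emph{The instance.} Let $\bar p:=\lfloor(p-1)/2\rfloor\ge p/4$ and $D:=\lfloor\bar p^{1/q}\rfloor\ge p^{1/q}/4$. For $z=(z_0,\dots,z_{DT})$ define $Mz=(a,w)$ by
\[
a_k=z_k-z_{k-1}\quad(1\le k\le DT),\qquad w_j=z_{jD}/\sqrt D\quad(0\le j\le T).
\]
Write $M=M_0+M_1$, where $M_0$ keeps the even columns and $M_1$ the odd ones. Columns of equal parity have disjoint supports and norm at most $\sqrt3$. Let $\bar p$ blocks have $A_i=M_0/2$, let $\bar p$ blocks have $A_i=M_1/2$, and let $A_i=0$ for a remaining block $i<p$, if any. Then (A4) holds. Set
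\[
f_p(a,w):=\tfrac12\|a\|^2+\tfrac12(w_0-1)^2+\sum_{j=0}^T\phi(w_j).
\]
We may take $L_0=3$, and the initial gap is at most $1+T/2\le2T$. Let $\rho_0=1/24$.

\emph{Each round reveals one coordinate.} Let $Z_t$ be the set of $z$ supported on indices less than $t$. Let $Y_t$ be the coordinate subspace spanned by $w_0$ and the supports of columns $0,\dots,t-1$ of $M$. Then $MZ_t\subset Y_t$, the columns of index greater than $t$ are orthogonal to $Y_t$, and $\nabla f_p(Y_t)\subset Y_t$. A solve creates no new nonzero coordinate, because $f_i=0$ and $A_i^*A_i$ is diagonal.

Hence a processor whose matrix omits column $t$ preserves the pair $(Z_t,Y_t)$. Any other processor omits column $t+1$ and preserves $(Z_{t+1},Y_{t+1})$. By induction, all vectors held after $t$ rounds lie in $Z_t$ or $Y_t$. With fewer than $DT$ rounds, even if local computation follows, the output has $x_i\in Z_{DT}$ for all $i<p$. Thus $\sum_{i<p}A_ix_i=Mz=(a,w)$ for some $z$ with $w_T=0$.

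\emph{Such an output is not critical.} Suppose that $(x,\lambda)$ is $(\rho_0,q)$-critical. Then $\|\nabla f_p(x_p)+\lambda\|\le\rho_0$ and $\|Mz-x_p\|\le\rho_0/3$, so $\|\nabla f_p(Mz)+\lambda\|\le2\rho_0$. Each of $-M_0^*\lambda/2$ and $-M_1^*\lambda/2$ occurs $\bar p$ times among the residuals, so $\|M^*\lambda\|\le2\sqrt2\rho_0/D$.

For $0\le j\le T$ define $\chi^j$ by $\chi^j_k:=\sqrt D\max\{0,1-|k-jD|/D\}$. Then $\|\chi^j\|\le\sqrt2D$ and $\|M\chi^j\|\le\sqrt3$. The differences of $\chi^j$ equal $\pm1/\sqrt D$ on the segments adjacent to $jD$ and vanish elsewhere. Summing the $a_k$ over these segments gives $\inner{\nabla f_p(Mz)}{M\chi^j}=E_j$, with $E_j$ as in Lemma~\ref{lem:chain}. Therefore
\[
|E_j|\le\|\nabla f_p(Mz)+\lambda\|\,\|M\chi^j\|+\|M^*\lambda\|\,\|\chi^j\|\le(2\sqrt3+4)\rho_0<\frac13
\]
for all $j$, contradicting that lemma. So at least $DT$ rounds are needed, and \eqref{eq:T} gives the stated bound.
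\end{proof}

\subsection{The number of consecutive solves}

Our last result shows that the local loops of AJM cannot be removed if prox-optimality is required.

\begin{theorem}\label{thm:depth}
Let $\gamma\ge1$, $\alpha:=1/(860\gamma)$, $p\ge1+1/\alpha$ and $L,\Delta,\rho>0$. There are an instance satisfying (A0)--(A4) and a rule for choosing among global minimizers with the following property. Every $(\rho,\gamma)$-prox-optimal output of a span method has depth at least
\[
\frac{\alpha(p-1)}8\Big\lfloor\frac{\alpha L\Delta}{64\rho^2}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
\emph{The instance.} Let $\bar p:=p-1$, $D:=\lfloor\alpha\bar p/8\rfloor$ and $\varsigma:=\sqrt{2\alpha/\bar p}$. All blocks lie in the same space, and $A_i=I$ for $i<p$. The coordinates form $T$ stages. Stage $j$ has the coordinates $t_j$, $w_j$, $v_{jk}$ for $1\le k\le D$, and $v'_{ji}$ for $1\le i\le\bar p$. Write $e(\cdot)$ for the corresponding unit vectors. For $i<p$, let $f_i$ be the indicator function of the finite set of vectors whose component in each stage $j$ is one of
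\[
0,\qquad a_{jk}:=\frac{e(t_j)}{\bar p}+\varsigma\,e(v_{jk})\quad(1\le k\le D),\qquad a'_{ji}:=\frac{e(t_j)+e(w_j)}{\bar p}+\varsigma\,e(v'_{ji}).
\]
Let $\Gamma(w)$ equal $0$ for $w\le0$, $\sin^2(\pi w)$ on $[0,1/2]$, and $1$ for $w\ge1/2$. Let
\[
\Theta(t):=\int_{-\infty}^t\max\{0,\min\{1,1+a,2-a\}\}\,da,
\]
so that $0\le\Theta\le2$ and $\Theta'=1$ on $[0,1]$. With the constant $w_0:=1$, set
\[
f_p:=\sum_{j=1}^T\Big[\frac12\sum_{k=1}^Dv_{jk}^2-\Gamma(w_{j-1})\Theta(t_j)\Big].
\]
The terms involve disjoint variables, so the gradient is Lipschitz with constant $4\pi^2+\pi<L_0:=43$. The initial gap is at most $2T$. Put $c:=\gamma L_0=1/(20\alpha)$ and $\rho_0^2:=L_0\alpha/32$.

\emph{Each solve reveals one level.} Let $V_0$ be the span of $e(t_1)$. Obtain $V_1\subset\dots\subset V_{T(D+1)}$ by going through the stages in order. In stage $j$, add $v_{j1},\dots,v_{jD}$ one at a time. Then add, all at once, $w_j$, the coordinates $v'_{ji}$, and $t_{j+1}$ if $j<T$. Since $\Gamma(0)=\Gamma'(0)=0$, each $V_l$ is invariant under $\nabla f_p$.

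Consider a solve with inputs in $V_l$, where $l<T(D+1)$, and take any minimizer. Let $j$ be the first stage not contained in $V_l$. Replace the components in all later stages by $0$. If the component in stage $j$ is not in $V_{l+1}$, then $V_{l+1}$ adds some $v_{jk}$, and we replace that component by $a_{jk}$. These changes preserve inner products with $V_l$ and do not increase the norm. They therefore give a minimizer in $V_{l+1}$, which the rule returns. So vectors of depth $l$ lie in $V_l$. In particular, a feasible output $x$ of depth less than $T(D+1)$ has $w_T=0$ in $x_p=\sum_{i<p}x_i$.

\emph{Such an output is not prox-optimal.} We may assume that $f(x)$ is finite. The coordinate $w_j$ of $x_p$ is the fraction of blocks $i$ that use $a'_{ji}$. Let $j\ge1$ be the first index with $w_j<1/2$, so that $\Gamma(w_{j-1})=1$. We choose a set $I$ of blocks in one of two ways.
\begin{itemize}
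\item[1.] If at least $\bar p/4$ blocks use $0$ in stage $j$, let $I$ consist of $\lfloor\alpha\bar p\rfloor$ of them.
\item[2.] Otherwise, the numbers $N_k$ of blocks using $a_{jk}$ sum to at least $\bar p/4$. For each $k$, let $I$ contain $l_k:=\lfloor\alpha N_k\rfloor$ of these blocks.
\end{itemize}
Since $\alpha\bar p\ge1$ and $D\le\alpha\bar p/8$, in both cases $\eta:=|I|/\bar p$ lies in $[\alpha/8,\alpha]$. Let $x'$ be the feasible point obtained by moving each $i\in I$ to $a'_{ji}$ in stage $j$. Apart from the coordinates $v_{jk}$ of the last block, the squared distance from $x$ to $x'$ is at most
\[
|I|\Big(\frac2{\bar p^2}+2\varsigma^2\Big)+2\eta^2+|I|\varsigma^2\le10\alpha\eta=\frac\eta{2c}.
\]
The increase of $w_j$ does not increase $f_p$. In case 1, the $v_{jk}$ are unchanged and $t_j$ increases by $\eta$ within $[0,1]$, which lowers $f_p$ by $\eta$. In case 2, $t_j$ is unchanged and $v_{jk}$ falls from $\varsigma N_k$ to $\varsigma(N_k-l_k)$. The resulting decrease of $f_p$, less $c$ times the squared distance in these coordinates, is
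\[
\varsigma^2\sum_kl_k\big(N_k-(c+\tfrac12)l_k\big)\ge\frac{\varsigma^2}2\sum_kl_kN_k\ge\frac{\varsigma^2}{2\alpha}\sum_kl_k=\eta .
\]
Here we used $(c+\frac12)\alpha\le\frac12$, and that $N_k\ge1/\alpha$ whenever $l_k\ge1$. In both cases
\[
f(x')+c\|x'-x\|^2\le f(x)-\frac\eta2\le f(x)-\frac\alpha{16}<f(x)-\frac{\rho_0^2}{L_0},
\]
so $x$ is not $(\rho_0,\gamma)$-prox-optimal. The theorem follows from $D+1\ge\alpha\bar p/8$ and \eqref{eq:T}.
\end{proof}

Thus a span method that makes one solve per block in each round needs order $pL\Delta\rho^{-2}$ rounds to reach a $(\rho,10)$-prox-optimal point when $p$ is large, whereas the leading term for AJM is $\sqrt pL\Delta\rho^{-2}$. Theorem~\ref{thm:depth} does not apply to criticality alone. We do not know whether $(\rho,2)$-critical pairs can be found with fewer consecutive solves, or whether the logarithmic factor in Theorem~\ref{thm:main}(c) is needed.

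\appendix
\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

By (A1), $A_pA_p^\dagger b=b$ and $A_pB_i=-A_i$ for $i<p$. Also $A_pB_p=0$. Hence $x(u)$ is feasible, and $f(x(u))=F(u)$ by definition. If $u$ is feasible, then $A_p^\dagger b+Bu=A_p^\dagger A_pu_p+B_pu_p=u_p$. This proves (a).

Let $\lambda=(A_p^\dagger)^*\xi$. Then $A_i^*\lambda=-B_i^*\xi$ for $i<p$. Since $B_p$ is an orthogonal projector and $h_p=0$, we have $A_p^*\lambda=\xi-B_p\xi=\xi-v_p$. So we may take $r_i=v_i$ for $i<p$ and $r_p=v_p+\nabla g(Bu)-\xi$. The triangle inequality gives (b).

For (c), let $x=x(u)$ and $u':=(x'_1,\dots,x'_{p-1},u_p+B_p(x'_p-x_p))$. Then $\|u'-u\|\le\|x'-x\|$. As $x$ and $x'$ are feasible,
\[
B(u'-u)=A_p^\dagger A_p(x'_p-x_p)+B_p(x'_p-x_p)=x'_p-x_p .
\]
This gives $x(u')=x'$ and the second bound. \qed

\section{Proof of Lemma~\ref{lem:omega}}\label{app:omega}

Since $\omega_\tau(u)=\tau^2\omega_1(u/\tau)$, it suffices to treat $\omega:=\omega_1$. Let $a:=p^{-2/s}$ and $c_i:=a+\|u_i\|^2$. Then $\sum_ic_i^{s/2}=\omega(u)+1$ and $pa^{s/2}=1$. The $i$-th block of $\nabla\omega(u)$ is $sc_i^{s/2-1}u_i$. The Hessian is block diagonal, and its $i$-th block has eigenvalues between $s(s-1)c_i^{s/2-1}$ and $sc_i^{s/2-1}$. Since $sa^{s/2-1}=sp^{1-2/q}\le\sigma$, part (a) follows.

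We have $c_i^{s/2-1}\|u_i\|^2=c_i^{s/2}-ac_i^{s/2-1}\ge c_i^{s/2}-a^{s/2}$. Summing gives $\inner{\nabla\omega(u)}u\ge s\omega(u)$. Hence $t\mapsto t^{-s}\omega(tu)$ is nondecreasing on $(0,\infty)$, which is (b).

For (c), the set $\{u:\omega(u/2)\le1\}$ is convex, and on it $\sum_ic_i^{s/2}\le2^s(\omega(u/2)+1)\le2^{s+1}$. Since $(s+1)(2-s)/s\le2$, H\"older's inequality gives, for every $z$,
\[
\|z\|_s^2\le\Big(\sum_ic_i^{s/2-1}\|z_i\|^2\Big)\Big(\sum_ic_i^{s/2}\Big)^{(2-s)/s}\le4\sum_ic_i^{s/2-1}\|z_i\|^2 .
\]
So $\inner{\nabla^2\omega(u)z}z\ge\|z\|_s^2/(4q)$ on this set. Integrating twice along the segment from $u$ to $u'$ gives (c).

For (d), the hypothesis gives $\|u\|\le1$ and $\omega(u)\le1$. Since $q(s-1)=s$,
\[
\|\nabla\omega(u)\|_q\le s\Big(\sum_ic_i^{q(s-1)/2}\Big)^{1/q}=s(\omega(u)+1)^{1/q}\le2\sqrt2 .
\]
Adding $\|2u\|_q\le2$ proves (d). \qed

\end{document}
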